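# WiRe: Robust Multi-Label Learning via a Kakeya-Type Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-label regression, one outlying row corrupts all $m$ labels at once, and existing guarantees for efficient estimators deteriorate with $m$ or with the size of the coefficients. We study the logistic model with $p$ Gaussian covariates and $n$ rows, of which a fraction $\epsilon$ is replaced arbitrarily. We give a polynomial-time estimator whose squared Hellinger error is $\epsilon+pm/n$ up to logarithmic factors, uniformly over all coefficient matrices. This rate is minimax optimal, and the estimator also satisfies an oracle inequality under misspecification. The main tool is a dimension-free Kakeya-type inequality: if a small set is dense near many decision boundaries, then the neighborhoods of those boundaries have a small union. The same tool recovers all $m$ Bayes classifiers simultaneously when outlying rows are combined with instance-dependent noise in every label.

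## 1 Introduction

Many prediction problems attach several binary responses to each observation, such as the tags of an image or the sensitivities of a cell line to a panel of drugs. The standard model links covariates $x\in\mathbb R^p$ to labels $y\in\{\pm1\}^m$ through a matrix $B=[b_1,\dots,b_m]$:

$$y_1,\dots,y_m\text{ are independent given }x,\qquad \mathbb E[y_j\mid x]=\psi(b_j^\top x).\tag{1}$$

Logistic regression is the case $\psi(t)=\tanh(t/2)$. We write $P_B$ for the law of $(x,y)$ when $x\sim N(0,I_p)$.

Outliers in such data are often whole rows. Hu et al. [16] absorb them in a row-sparse matrix $C$ added to $XB$, with (1) as their main application. For rank $r$ and $\epsilon n$ outlying rows, they bound the squared error of $XB+C$ per row by a multiple of $r(p+m)/n+\epsilon(m+\log n)$. The factor $m$ is needed to estimate $C$, but $C$ plays no part in predicting a new row.

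Their theorem also assumes that the Bregman divergence of the loss, plus the penalties, dominates a quadratic. The logistic loss and the $\ell_1$, SCAD and MCP penalties grow at most linearly. For these choices the assumption fails globally and has to be imposed at the estimator itself. This leaves a basic question open: *what does an outlying row cost when the goal is to learn model (1) efficiently?*

There are two obstacles. If $\|b_j\|$ is small, the outliers can bias every label slightly, and the biases add up. Any method that treats the labels separately then has constant error once $m\ge\epsilon^{-2}$ (Theorem 4.4). If $\|b_j\|$ is large, label $j$ is random only in a slab of probability about $1/\|b_j\|$ around its decision boundary. The adversary can control such a slab, and one corrupted row can lie in many slabs.

Our **contributions** are as follows.

(1) We give a polynomial-time estimator with squared Hellinger error $\tilde O(\epsilon+pm/n)$, where the adversary sees the data and may change both covariates and labels. There is no condition on $B$. The rate is minimax optimal up to logarithms. To our knowledge, no earlier efficient estimator has an outlier cost that is both free of the signal strength and polylogarithmic in $m$.

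(2) We prove a Kakeya-type covering inequality for Gaussian slabs, with no dependence on $p$. It shows that the labels the adversary can capture, however numerous, matter together on only a $\tilde O(\epsilon)$ fraction of future rows.

(3) We allow every label to be flipped with an instance-dependent probability bounded away from $1/2$, in addition to the outlying rows. The entire Bayes label vector is then recovered with error $\tilde O(\epsilon+pm/n)$.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $e_1$ is the first basis vector, and $\tilde O$ hides powers of $\log n$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. For $w\in[0,1]^n$, $\hat{\mathbb P}[wF]=n^{-1}\sum_iw_iF(x_i,y_i)$ is an average over the observed rows. Given an accuracy parameter $\delta\in(0,1/2]$, we put $L=\log(em/\delta)$. From now on $c$ and $C$ denote positive constants that do not depend on $n,p,m,\epsilon,\delta$ or $B$.

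## 2 Related Work

**Robust Multivariate Regression.** The mean-shift analyses [20, 16] charge order $m$ for each outlying row. Gao [15] obtains dimension-free outlier terms for linear models by maximizing regression depth, for which no efficient algorithm is known. Diakonikolas et al. [9] give rates and computational barriers for a single contaminated linear response. Hellinger oracle inequalities hold in great generality for $\rho$-estimators [4], again without a general efficient algorithm.

**Efficient Robust Estimation.** Spectral reweighting comes from robust mean estimation [11], and its formulation through packing and covering programs from [5]. The guarantees for generalized linear models in [18, 3] depend on curvature or signal bounds. Cheng et al. [6] learn Bayesian networks by repeatedly filtering residuals at the current estimate, as our second phase does. They assume that every parent configuration is more likely than the outliers. The analogous assumption here would exclude strong labels. For autoregressive models, Rohatgi et al. [19] give evidence that efficient learners cannot achieve Hellinger oracle inequalities with a factor polylogarithmic in the number of outputs.

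**Noisy Classification.** For a single halfspace, localization gives error $O(\epsilon)$ [2]. We borrow Gaussian localization combined with robust first moments from [14], and our update for bounded noise follows the idea of [23]. A union bound over labels turns such guarantees into $O(m\epsilon)$. For $K$-class linear classifiers, recent polynomial-time algorithms [10, 12] reach error $\tilde O(K\epsilon)$, whereas a label vector can take $2^m$ values. Our covering argument combines Córdoba's overlap estimate for the planar Kakeya problem [7], greedy selection as in [8], and a Frostman-type comparison with one-dimensional Hausdorff content.

## 3 WiRe: Windowed Reweighting

We allow any twice differentiable bijection $\psi:\mathbb R\to(-1,1)$ with

$$\psi'>0,\qquad |\psi''|\le C,\qquad \psi'(t)^2/\{1-\psi(t)^2\}\le Ce^{-c|t|}.\tag{2}$$

This includes the logistic, probit and complementary log-log links. For $\zeta\sim N(0,I_p)$ define

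$$\Psi(\beta)=\mathbb E[\zeta\,\psi(\beta^\top\zeta)]=\varphi(\|\beta\|)\,\beta/\|\beta\|,\qquad \varphi(s)=\mathbb E[\zeta_1\psi(s\zeta_1)],$$

with $\Psi(0)=0$. The function $\varphi$ increases strictly from $0$ to $\sqrt{2/\pi}>0.79$.

A *window* is a pair $(u,\tau)$ consisting of a unit vector and a width $\tau\in(0,1]$. Its kernel and local coordinates are

$$k(x)=\exp\{-(\tau^{-2}-1)(u^\top x)^2/2\},\qquad z=Ax,\qquad A=I+(\tau^{-1}-1)uu^\top .$$

A change of variables gives

$$\mathbb E[k\,F(z)]=\tau\,\mathbb EF(\zeta).\tag{3}$$

Under (1), therefore, $\mathbb E[ky_jz]/\tau=\Psi(A^{-1}b_j)$. A suitable window turns a strong label into one of moderate strength, for which $\Psi$ can be inverted stably.

Each label has its own window, with associated $k_j,z_j,A_j$. Put $s_0=\varphi^{-1}(0.49)$. Let $\mathcal K_j$ be the ball $\{\|\mu\|\le0.51\}$, intersected with $\{u_j^\top\mu\ge\varphi(s_0/3)/\sqrt2\}$ if $\tau_j<1$. To *trim* subject to given constraints means to find a feasible $w\in[0,1]^n$ with $\hat{\mathbb P}w$ within $\delta$ of its maximum. Let $T=\lceil\log_2(m/\delta)\rceil$, let $\alpha$ be a small constant, and let $\Lambda_*$ be a large one.

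**Phase I (choosing windows).** Give every label the window $(e_1,1)$. For $t=0,\dots,T$:

1. Trim subject to
$$\hat{\mathbb P}[wk_j]\le(1+\alpha)\tau_j,\qquad \hat{\mathbb P}[wk_jz_jz_j^\top]\preceq2\tau_jI\qquad(j\le m),\tag{4}$$
and set $\hat\mu_j=\hat{\mathbb P}[wk_jy_jz_j]/\tau_j$.
2. If $t<T$, consider each label that is not yet frozen. If $\|\hat\mu_j\|>1/2$ and $u'=A_j\hat\mu_j/\|A_j\hat\mu_j\|$ satisfies $\|u'-u_j\|\le2\tau_j$, replace its window by $(u',\tau_j/2)$. Otherwise freeze the label.

The windows are now fixed. Let $\bar w$ be the weights of round $T$.

**Phase II (joint refinement).** Make all labels active and choose any $\mu_j\in\mathcal K_j$. Throughout, $b_j=A_j\Psi^{-1}(\mu_j)$ and $\Lambda_t=2^{T-t}\Lambda_*$. For $t=0,\dots,T-1$:

1. Stack the blocks $g_j=\tau_j^{-1/2}k_j\{y_j-\psi(b_j^\top x)\}z_j$ of the active labels into one vector $g$. Trim subject to
$$w\le\bar w,\qquad \hat{\mathbb P}[wgg^\top]\preceq\Lambda_tI.\tag{5}$$
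2. Retire every active label with $\hat{\mathbb P}[wk_j]<(1-2\alpha)\tau_j$.
3. For the remaining active labels, replace $\mu_j$ by the projection of $\tilde\mu_j=\mu_j+\tau_j^{-1/2}\hat{\mathbb P}[wg_j]$ onto $\mathcal K_j$.

The output is $\hat B=[b_1,\dots,b_m]$, with retired labels keeping their last value. Retirement prevents a label that has lost too much data from causing further trimming in later rounds.

The algorithm solves $2T+1$ packing semidefinite programs, each in time polynomial in $n,p,m$ and $1/\delta$ [1]. We count real arithmetic and evaluations of the fixed scalar functions $\exp,\psi,\varphi^{-1}$ at unit cost. No knowledge of $\epsilon$ or of the signal strengths is needed.

## 4 Theoretical Analysis

The adversary can mislead the algorithm about some labels without being detected. The main task is to show that these errors all fall on a small set of covariates.

### 4.1 Statistical Non-asymptotic Analysis

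**Theorem 4.1.** *Let $x\sim N(0,I_p)$, $f\ge0$ and $\lambda>0$. Let $\mathcal W$ be a family of at most $m$ windows of width at least $\delta/(2m)$, each satisfying $\mathbb E[fk]\ge\lambda\tau$. Then*

$$\mathbb P\{|u^\top x|\le\tau\text{ for some }(u,\tau)\in\mathcal W\}\le CL^2\lambda^{-2}\,\mathbb Ef^2+\delta .$$

If $f$ indicates a set of probability $\epsilon$ and $\lambda$ is a constant, the bound is $O(L^2\epsilon+\delta)$. A union bound gives only $O(m\epsilon)$.

Our main theorem permits dependent labels and an approximately correct link. Define the effective noise $\xi=y-\psi(B^{*\top}x)$, with $\psi$ applied entrywise. For a constant $\nu$, assume

$$\mathbb E[\xi\xi^\top\mid x]\preceq\nu I,\qquad \mathbb E\big\|\mathbb E[\xi\mid x]\big\|^2\le\epsilon.\tag{6}$$

Model (1) satisfies (6) with $\nu=1$ and any $\epsilon\ge0$. A sample is *$\epsilon$-corrupted* if it arises from $n$ independent copies of $(x,y)$ when an adversary inspects them and replaces at most $\epsilon n$ rows arbitrarily.

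**Theorem 4.2.** *Let $x\sim N(0,I_p)$ and $y\in\{\pm1\}^m$ satisfy (6) for some $B^*\in\mathbb R^{p\times m}$. There are constants $\alpha,\Lambda_*,C_0,C$, depending only on $\psi$ and $\nu$, with the following property. If $n\ge C_0pm\delta^{-1}\log n$, then with probability at least $1-1/n$ the output of WiRe on an $\epsilon$-corrupted sample satisfies*

$$H^2(P_{\hat B},P_{B^*})\le C(\epsilon+\delta)\log^6(em/\delta).$$

The choice $\delta=C_0pm\log n/n$ gives error $C(\epsilon+pm/n)\log^7n$. The choice $\delta=\epsilon$ gives a bound free of $p$, from nearly $pm/\epsilon$ rows. The assumption on the labels can also be removed altogether.

**Corollary 4.3.** *Let $Q$ be any law on $\mathbb R^p\times\{\pm1\}^m$ with $x\sim N(0,I_p)$. Take the constants and sample size of Theorem 4.2 with $\nu=5$. Given an $\epsilon$-corrupted sample from $Q$, with probability at least $1-2/n$,*

$$H^2(P_{\hat B},Q)\le CL^6\Big\{\inf_BH^2(P_B,Q)+\epsilon+\delta\Big\}.$$

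### 4.2 Minimax Optimality and Low-Rank Structure

Call an estimator *label-wise* if each $\hat b_j$ is computed from the covariates and the $j$-th labels alone.

**Theorem 4.4.** *Consider $\epsilon$-corrupted samples from the logistic model, with $\epsilon\le1$. The suprema below are over $B^*$ and the adversary.*

*(i) Every estimator has $\sup\mathbb EH^2(P_{\hat B},P_{B^*})\ge c\min(1,\epsilon+pm/n)$.*

*(ii) Every label-wise estimator has $\sup\mathbb EH^2(P_{\hat B},P_{B^*})\ge c\min(1,m\epsilon^2)$, for every $n$.*

*The term $\epsilon$ in (i), and the bound (ii), already hold over matrices of rank one.*

Thus WiRe is minimax optimal up to logarithms, and when $\epsilon\ge pm/n$ it is so over every rank class. For bounded signals, a standard thresholding step also adapts the sampling term to the rank.

**Proposition 4.5.** *Let $x\sim N(0,I_p)$ and assume (6), with $\operatorname{rank}(B^*)\le r$, $r\ge1$, and $\max_j\|b_j^*\|\le R_0$. Let constants depend also on $R_0$. Suppose $\epsilon\le c$ and $n\ge Cpm\log^2n$. Run Phase II on an $\epsilon$-corrupted sample with $\delta=1/n$, $\bar w=1$, $\tau_j=1$ and $\mathcal K_j=\{\|\mu\|\le\varphi(R_0)\}$. Before each projection, soft-threshold the singular values of $[\tilde\mu_1,\dots,\tilde\mu_m]$ at $\lambda=C\sqrt{(p+m)\log n/n}$. Then, with probability at least $1-2/n$,*

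$$\|\hat B-B^*\|_F^2\le C\{\epsilon+r(p+m)\log n/n\}.$$

## 5 Instance-Dependent Label Noise

Suppose now only that there are unit vectors $u_j^*$ and a constant $\gamma\in(0,1]$ with

$$\mathbb E[y_j\mid x]\,\operatorname{sign}(u_j^{*\top}x)\ge\gamma\quad\text{almost surely, for all }j.\tag{7}$$

The flips may depend on $x$ and on each other. A typical row may have order $m$ wrong labels, so comparison with the smallest attainable subset loss can be uninformative. The Bayes label vector can nevertheless be recovered.

Put $\kappa=\gamma/12$, $\alpha=(\gamma/25)^2$ and $\tau^{(t)}=\sqrt2\,\kappa(1-\kappa^2)^{t/2}$. Perform step 1 of Phase I with all widths equal to one, and set $u_j=\hat\mu_j/\|\hat\mu_j\|$. Then, for $t=0,1,\dots$ while $\tau^{(t)}\ge\delta/m$, perform step 1 with windows $(u_j,\tau^{(t)})$ and replace $u_j$ by the normalization of $u_j+\tau^{(t)}(I-u_ju_j^\top)\hat\mu_j$.

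**Theorem 5.1.** *Let $x\sim N(0,I_p)$, assume (7), and let constants depend only on $\gamma$. If $n\ge C_0pm\delta^{-1}\log n$, then on an $\epsilon$-corrupted sample, with probability at least $1-1/n$, the final directions satisfy*

$$\mathbb P_x\{\operatorname{sign}(u_j^\top x)\ne\operatorname{sign}(u_j^{*\top}x)\text{ for some }j\}\le C(\epsilon+\delta)L^3 .$$

## 6 Conclusion

With Gaussian covariates, an outlying row costs an efficient estimator $\tilde O(1/n)$ in squared Hellinger distance, whatever the strengths of its $m$ labels. Joint trimming stops small biases from accumulating across labels. The covering inequality confines the large errors to a common small set.

## A Technical Details

### A.1 Definitions and Notations

Put $\bar\epsilon=\epsilon+\delta$ and $\epsilon_j=\mathbb E(\mathbb E[\xi_j\mid x])^2$, so that $\sum_j\epsilon_j\le\epsilon$. Let $\mathbb P_n$ average over the sample *before* corruption, and let $G$ be the set of unchanged rows. Then $\hat{\mathbb P}[w1_GF]=\mathbb P_n[w1_GF]$.

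All windows below have width at least $\delta/(2m)$. Relative to a window, write $v_\parallel=u^\top v$ and $v_\perp=v-v_\parallel u$. A window is *heavy* for $f\in[0,1]^n$ if $\mathbb P_n[fk]>\alpha\tau$.

Let $d(u,v)=\min(\|u-v\|,\|u+v\|)$. The *content* $\mathcal H(\mathcal W)$ of a family of windows is the infimum of $\sum_l\rho_l$ over finite lists of unit vectors $v_l$ and radii $\rho_l$ such that each $(u,\tau)\in\mathcal W$ has $\max\{\tau,d(u,v_l)\}\le\rho_l$ for some $l$. Content is subadditive. It lies between the largest width and the sum of the widths.

Put $R=\varphi^{-1}(0.51)$. With $s=\|\beta\|$, the eigenvalues of $\nabla\Psi(\beta)$ are $\mathbb E\psi'(s\zeta_1)$ and $\mathbb E\zeta_1^2\psi'(s\zeta_1)$. Both are bounded below on $[0,R]$, so

$$\|\beta-\beta'\|\le C\|\Psi(\beta)-\Psi(\beta')\|\qquad(\|\beta\|,\|\beta'\|\le R).\tag{A.1}$$

Since $\varphi(s)\le Cs$, we also have

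$$\tau_j<1,\ \ \Psi(\beta)\in\mathcal K_j\quad\Longrightarrow\quad\|\beta\|\le R,\ \ \beta_\parallel\ge c.\tag{A.2}$$

Let $h_j^2(x)$ be the squared Hellinger distance between the conditional laws of $y_j$ under $B$ and $B'$. Because $H^2(P_B,P_{B'})=\mathbb E[1-\prod_j(1-h_j^2)]$,

$$\tfrac12\,\mathbb E\min\Big(1,\sum_jh_j^2\Big)\le H^2(P_B,P_{B'})\le\mathbb E\min\Big(1,\sum_jh_j^2\Big).\tag{A.3}$$

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *If $|\mathcal W|\le m$ and $a\ge1$, then*

$$\mathbb P\{|u^\top x|\le aL\tau\text{ for some }(u,\tau)\in\mathcal W\}\le3aL\,\mathcal H(\mathcal W)+\delta .$$

*Moreover, $\mathbb E\min(1,\sum_{\mathcal W}k)\le6L\,\mathcal H(\mathcal W)+2\delta$.*

*Proof.* Take a list $(v_l,\rho_l)$ as in the definition of content. Assign each window to an entry, choosing the sign of $u$ so that $\|u-v_l\|\le\rho_l$. With probability at least $1-\delta$, every window has $|(u-v_l)^\top x|\le2L\rho_l$. The event in question then implies $|v_l^\top x|\le3aL\rho_l$ for some $l$. This has probability at most $3aL\sum_l\rho_l$.

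The second claim is trivial if some width exceeds $1/2$. Otherwise $|u^\top x|>2L\tau$ implies $k\le\delta/m$, and we apply the first claim with $a=2$. □

**Lemma A.2.** *Every finite family $\mathcal W$ has a subfamily whose total width $s$ and kernel sum $N$ satisfy $\mathbb EN^2\le3s$ and $\mathcal H(\mathcal W)\le CLs$.*

*Proof.* For two windows at angle $\theta$, a Gaussian integral gives

$$\mathbb E[kk']=\frac{\tau\tau'}{\sqrt{1-(1-\tau^2)(1-\tau'^2)\cos^2\theta}}\le\frac{\sqrt2\,\tau\tau'}{\max\{\tau',d(u,u')\}}.$$

Scan the windows in order of nonincreasing width. Keep $(u,\tau)$ if

$$\sum_{(u',\tau')\text{ already kept}}\frac{\tau'}{\max\{\tau',d(u,u')\}}\le\frac12 .$$

Since $\mathbb Ek^2\le\tau$, the kept windows have $\mathbb EN^2\le(1+\sqrt2)s$.

Now take any $(u,\tau)\in\mathcal W$. The same sum, taken over all kept windows of width at least $\tau$, exceeds $1/2$: either $(u,\tau)$ was rejected, or its own term equals one. The denominators lie in $[\tau,\sqrt2]$, which meets at most $CL$ dyadic intervals. Hence there is $\rho\ge\tau$ such that the kept windows with $d(u,u')\le\rho$ have total width at least $\rho/(CL)$.

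Associate this closed $d$-ball of radius $\rho$ with $(u,\tau)$. Select disjoint balls greedily, largest first, and call their centers and radii $v_l,\rho_l$. Disjointness gives $\sum_l\rho_l\le CLs$. Every ball meets a selected ball of at least its own radius. The list $(v_l,2\rho_l)$ therefore qualifies in the definition of $\mathcal H(\mathcal W)$. □

For the subfamily in Lemma A.2, the hypothesis of Theorem 4.1 gives $\lambda s\le\mathbb E[fN]\le(3s\,\mathbb Ef^2)^{1/2}$. Hence $\mathcal H(\mathcal W)\le CL\lambda^{-2}\mathbb Ef^2$, and Lemma A.1 completes the proof. □

### A.3 Uniform Bounds for the Clean Sample

Given one window per label, let $g^*\in\mathbb R^{pm}$ have blocks $\tau_j^{-1/2}k_j\xi_jz_j$.

**Lemma A.3.** *Fix $\alpha$, and let $n\ge C_0pm\delta^{-1}\log n$ with $C_0$ large. With probability at least $1-1/n$, the following hold for all choices of windows.*

*(a) For all unit $v,v'$, all $\|\beta\|\le R$ and all $j$, we have $|(\mathbb P_n-\mathbb E)[kF]|\le\alpha\tau/4$ when $F$ is any of*

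$$1,\quad y_jv^\top z,\quad (v^\top z)^2,\quad \{(v^\top z)^2-\alpha^{-1/2}\}_+,\quad \psi'(\beta^\top z)(v^\top z)(v'^\top z).$$

*(b) If $N$ is a sum of at most $m$ kernels, $K\in\{1,4/\alpha\}$ and $F=\min(N/K,1)$, then $|(\mathbb P_n-\mathbb E)F|\le\sqrt{\delta\,\mathbb EF}+\delta$.*

*(c) Under (6), for every unit $v\in\mathbb R^{pm}$, the variable $Z=v^\top g^*$ clipped to $[-\delta^{-1/2},\delta^{-1/2}]$, denoted by $\bar Z$, satisfies $\mathbb P_n\bar Z^2\le C$ and $|\mathbb P_n\bar Z|\le C\sqrt{\bar\epsilon}$.*

*Proof.* There are at most $Cm$ function classes $\{\Phi_\theta\}$ to consider. Each is indexed by a polynomially bounded subset of $\mathbb R^\ell$, with $\ell\le Cp$ in (a) and $\ell\le Cpm$ in (b) and (c). As $1/\tau\le n$,

$$|\Phi_\theta-\Phi_{\theta'}|\le n^C(1+\|x\|)^C\|\theta-\theta'\|.$$

Suppose $\mathbb E|\Phi_\theta|^q\le q!\,C^q\sigma_\theta^2$ for all integers $q\ge2$. Partition the index set into $n^{O(\ell)}$ cells of diameter $n^{-C'}$, with $C'$ large. Apply Bernstein's inequality at a point of each cell where $\sigma_\theta$ is within $1/n$ of its infimum. Together with the event $\max_i\|x_i\|\le n$, this gives, with probability at least $1-n^{-3}$,

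$$|(\mathbb P_n-\mathbb E)\Phi_\theta|\le C\big(\sigma_\theta\sqrt{\ell\log n/n}+\ell\log n/n\big)\qquad\text{for all }\theta .$$

In (a), we may take $\sigma^2=\tau$ by (3) and $k\le1$. In (b), take $\sigma^2=\mathbb EF$. In (c), conditions (6) and (3) give

$$\mathbb EZ^2\le\nu\sum_j\tau_j^{-1}\mathbb E[k_j^2(v_j^\top z_j)^2]\le\nu,\qquad|\mathbb EZ|\le\sum_j\|v_j\|\sqrt{\epsilon_j}\le\sqrt\epsilon .$$

Apply the deviation bound to $\sqrt\delta\,\bar Z$ and $\delta\bar Z^2$ with $\sigma^2=\nu\delta$, and use $|Z-\bar Z|\le\sqrt\delta\,Z^2$. □

We work on this event through Appendix A.4. It is uniform over windows, so the windows may depend on the data and on the adversary.

**Lemma A.4.** *If at most $m$ windows are all heavy for the same $f\in[0,1]^n$, their content is at most $CL(\mathbb P_nf+\delta)$.*

*Proof.* Take $s,N$ from Lemma A.2 and $K=4/\alpha$. Then

$$\alpha s\le\mathbb P_n[fN]\le K\mathbb P_nf+\mathbb P_nN-\mathbb P_n\min(N,K).$$

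Part (a) gives $\mathbb P_nN\le(1+\alpha/4)s$. Since $(N-K)_+\le N^2/(4K)$, we have $\mathbb E\min(N,K)\ge(1-\alpha/4)s$. Part (b) now yields $\alpha s/2\le K\mathbb P_nf+\sqrt{K\delta s}+K\delta$. Thus $s\le C(\mathbb P_nf+\delta)$. □

The next argument follows [13].

**Lemma A.5.** *For any choice of windows there is $w^0\in[0,1]^n$ with $\mathbb P_n(1-w^0)\le C\delta$ and $\mathbb P_n[w^0g^*g^{*\top}]\preceq CI$. Every $0\le w\le w^0$ satisfies*

$$\|\mathbb P_n[wg^*]\|^2\le C\{\bar\epsilon+\mathbb P_n(1-w)\}.$$

*Proof.* By (c), $\mathbb P_n\min\{(v^\top g^*)^2,1/\delta\}\le C(1+\|v\|^2)$ for every $v$. Let $\Sigma\succeq0$ have trace one, and average over $v\sim N(0,\Sigma)$. Since $\mathbb P(|\zeta_1|\ge1)>0.3$, we obtain $\mathbb P_n\min(g^{*\top}\Sigma g^*,1/\delta)\le C'$. The indicator $w$ of $\{g^{*\top}\Sigma g^*\le1/\delta\}$ therefore satisfies

$$\mathbb P_n(1-w)\le C'\delta,\qquad \mathbb P_n[w\,g^{*\top}\Sigma g^*]\le C'.$$

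The last expression is bilinear in $(w,\Sigma)$. The minimax theorem thus provides one $w^0\in[0,1]^n$ that satisfies both inequalities for all $\Sigma$.

For the final claim, write $\mathbb P_n[wZ]=\mathbb P_n\bar Z-\mathbb P_n[(1-w)\bar Z]+\mathbb P_n[w(Z-\bar Z)]$. The first two terms are controlled by (c) and Cauchy–Schwarz. The third is at most $\sqrt\delta\,\mathbb P_n[w^0Z^2]$ in absolute value. □

### A.4 Proof of Theorem 4.2

We may assume that $L^6\bar\epsilon$ is below a small constant, since otherwise the bound is trivial. Take $\alpha\le10^{-6}$.

**Step 1: local moments in Phase I.** By (a), $1_G$ is feasible in (4). The weights of any round therefore give $f=1-w1_G$ with $\mathbb P_nf\le2\bar\epsilon$. If the window of label $j$ is not heavy for $f$, then

$$\hat{\mathbb P}[w1_{G^c}k_j]=\hat{\mathbb P}[wk_j]-\mathbb P_nk_j+\mathbb P_n[fk_j]\le3\alpha\tau_j.\tag{A.4}$$

Also

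$$\tau_j\hat\mu_j=\mathbb P_n[k_jy_jz_j]-\mathbb P_n[fk_jy_jz_j]+\hat{\mathbb P}[w1_{G^c}k_jy_jz_j].$$

By Cauchy–Schwarz, (a) and (4), the last two terms have norms at most $\sqrt{2\alpha}\,\tau_j$ and $\sqrt{6\alpha}\,\tau_j$. Hence

$$\|\hat\mu_j-\mathbb E[k_jy_jz_j]/\tau_j\|\le5\sqrt\alpha.\tag{A.5}$$

Put $\beta_j^*=A_j^{-1}b_j^*$ and $\mu_j^*=\Psi(\beta_j^*)$. By (3), $\|\mathbb E[k_jy_jz_j]/\tau_j-\mu_j^*\|\le\sqrt{\epsilon_j/\tau_j}$. So if in addition $\epsilon_j\le\alpha\tau_j$, then

$$\|\hat\mu_j-\mu_j^*\|\le0.01.\tag{A.6}$$

Call a window *valid* for label $j$ if $\tau=1$, or if $\beta^*_\parallel\ge s_0/3$ and $\|\beta^*_\perp\|\le\beta^*_\parallel$. Here and in the rest of this step we omit the index $j$. Suppose that the window is valid and (A.6) holds.

If $\|\hat\mu\|\le1/2$, then $\mu^*\in\mathcal K_j$ by the definition of $\mathcal K_j$.

If $\|\hat\mu\|>1/2$, then $\|\mu^*\|\ge0.49$, so $\|\beta^*\|\ge s_0$ and $\|b^*\|\ge s_0/(\sqrt2\tau)$. Put $u^*=b^*/\|b^*\|$. We claim that

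$$\|u'-u^*\|\le0.07\tau,\qquad\|u'-u\|\le2\tau .$$

For $\tau=1$, this follows from $\|u'-u^*\|\le2\|\hat\mu-\mu^*\|/\|\hat\mu\|$. For $\tau<1$, validity gives $\|\mu^*_\perp\|\le\mu^*_\parallel$ and $\hat\mu_\parallel\ge0.33$. Therefore

$$\|\hat\mu_\perp/\hat\mu_\parallel-\mu^*_\perp/\mu^*_\parallel\|\le0.02/0.33<0.07 .$$

The vectors $u'$ and $u^*$ are the normalizations of $u+\tau\hat\mu_\perp/\hat\mu_\parallel$ and $u+\tau\mu^*_\perp/\mu^*_\parallel$. Normalization is 1-Lipschitz outside the open unit ball, which proves the claim.

The update is therefore accepted. In the new window, $\beta^*_\parallel\ge0.99\tau\|b^*\|/2\ge s_0/3$ and $\|\beta^*_\perp\|\le0.07\tau\|b^*\|$. So the new window is valid.

**Step 2: spoiled labels.** Take $w^0$ from Lemma A.5 for the final windows. Call label $j$ *spoiled* if in some round $t$ of Phase I its window satisfies one of the following:

1. It is heavy for that round's $f$.
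2. Its width is less than $\epsilon_j/\alpha$.
3. $t=T$, and it is heavy for $1-w^0$.
4. $t=T$, and its width is $2^{-T}$.

The *witness* of a spoiled label is its window in the first such round. By Step 1 and induction, every witness is valid. By Lemma A.4, the four types of witnesses have contents at most $C(T+1)L\bar\epsilon$, $\epsilon/\alpha$, $CL\delta$ and $\delta$. Thus

$$\mathcal H(\text{witnesses})\le CL^2\bar\epsilon.\tag{A.7}$$

The acceptance rule keeps the final direction within $4\tau^\circ$ of the witness $(u^\circ,\tau^\circ)$. Hence the final windows of the set $\mathcal S$ of spoiled labels have at most five times the content of the witnesses. Lemma A.1 and (b) give

$$\mathbb P_n\Big\{\sum_{j\in\mathcal S}k_j>1\Big\}\le CL^3\bar\epsilon.\tag{A.8}$$

Every unspoiled label was frozen. By Step 1, its final window is valid and $\mu_j^*\in\mathcal K_j$.

**Step 3: contraction in Phase II.** Let $\eta=C_*L^3\bar\epsilon$ for a large constant $C_*$. The constants $C$ in this step do not depend on $C_*$ or $\Lambda_*$. At the start of round $t$, define

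$$D_t=\sum_{j\text{ active},\ j\notin\mathcal S}\tau_j\|\mu_j-\mu_j^*\|^2 ,$$

and let $D_T$ be the value at termination. We prove $D_t\le\Lambda_t\eta$ by induction. Initially $D_0\le4m\le\Lambda_0\eta$.

Restrict $g^*$ to the active labels. On the clean sample, $g=g^*+q$, where

$$q_j=\tau_j^{-1/2}k_ja_jz_j,\qquad a_j=\psi(b_j^{*\top}x)-\psi(b_j^\top x).$$

*Little weight is removed.* Put $V=\sum_{j\text{ active}}k_ja_j^2$. The spoiled labels contribute at most $4\sum_{\mathcal S}k_j$ to $V$. By (a) and (A.1), the contribution of the other labels has $\mathbb P_n$-mean at most $CD_t$. For $\Lambda_*\ge64$, (A.8) and Markov's inequality give $\mathbb P_n\{V>\Lambda_t/8\}\le C\eta$.

Let $w'=\bar w\,w^0\,1_G\,1\{V\le\Lambda_t/8\}$. Cauchy–Schwarz gives

$$(v^\top q)^2\le V\sum_j\tau_j^{-1}k_j(v_j^\top z_j)^2 .$$

For unit $v$, Lemma A.5 and (a) then yield $\hat{\mathbb P}[w'(v^\top g)^2]\le C+\Lambda_t/2$. So $w'$ is feasible in (5) if $\Lambda_*$ is large, and $\mathbb P_n(1-w')\le C\eta$. The computed weights $w$ therefore satisfy

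$$\mathbb P_nf\le C\eta,\qquad\text{where now }f=1-w\,w^0\,1_G.\tag{A.9}$$

*Retired windows have small content.* A label retired in this round has $\mathbb P_n[fk_j]\ge\mathbb P_nk_j-\hat{\mathbb P}[wk_j]>\alpha\tau_j$. By Lemma A.4,

$$\mathcal H(\text{windows retired in round }t)\le CL\eta.\tag{A.10}$$

*The remaining errors contract.* Let $j\notin\mathcal S$ stay active. Use $w\le\bar w$, (A.4) for round $T$, and the fact that the window is not heavy for $1-w^0$. These give

$$\mathbb P_n[fk_j]\le\mathbb P_nk_j-\hat{\mathbb P}[wk_j]+\hat{\mathbb P}[\bar w1_{G^c}k_j]+\mathbb P_n[(1-w^0)k_j]\le7\alpha\tau_j .$$

Since $\mathbb E(\zeta_1^2-\alpha^{-1/2})_+\le3\sqrt\alpha/4$, part (a) implies, for unit $v$,

$$\mathbb P_n[fk_j(v^\top z_j)^2]\le\alpha^{-1/2}\mathbb P_n[fk_j]+\mathbb P_n[k_j\{(v^\top z_j)^2-\alpha^{-1/2}\}_+]\le8\sqrt\alpha\,\tau_j .$$

Put $\beta_j=\Psi^{-1}(\mu_j)$ and $\beta^s=\beta_j+s(\beta_j^*-\beta_j)$. Then

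$$q_j=\tau_j^{-1/2}\int_0^1k_j\,\psi'(\beta^{s\top}z_j)\,z_jz_j^\top(\beta_j^*-\beta_j)\,ds,\qquad\mathbb Eq_j=\sqrt{\tau_j}\,(\mu_j^*-\mu_j).$$

The last two displays, (a) and (A.1) give

$$\big\|\sqrt{\tau_j}\,(\mu_j-\mu_j^*)+\mathbb P_n[(1-f)q_j]\big\|\le C_\psi\sqrt{\alpha\tau_j}\,\|\mu_j-\mu_j^*\|,$$

where $C_\psi$ depends only on $\psi$. We fix $\alpha$ so that $C_\psi\sqrt\alpha\le1/4$.

Now decompose

$$\hat{\mathbb P}[wg]=\mathbb P_n[(1-f)q]+\mathbb P_n[(1-f)g^*]+\hat{\mathbb P}[w(1-w^01_G)g].\tag{A.11}$$

The second term has norm at most $C\sqrt\eta$ by Lemma A.5 and (A.9). The third has norm at most $C\sqrt{\bar\epsilon\Lambda_t}$ by (5) and Cauchy–Schwarz. Projection onto $\mathcal K_j$ does not increase the distance to $\mu_j^*$. Therefore

$$\sqrt{D_{t+1}}\le\tfrac14\sqrt{D_t}+C\sqrt\eta+C\sqrt{\bar\epsilon\Lambda_t}\le\Big(\frac14+\frac C{\sqrt{\Lambda_*}}+\frac C{\sqrt{C_*}}\Big)\sqrt{\Lambda_t\eta}.\tag{A.12}$$

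For large $\Lambda_*$ and $C_*$, this gives $D_{t+1}\le\Lambda_{t+1}\eta$. In particular, $D_T\le\Lambda_*\eta$.

**Step 4: Hellinger error.** Call a label *lost* if it is spoiled or retired. For an unspoiled retired label, use its final window as the witness. All witnesses are valid. By (A.7) and (A.10), their content is at most $CL^5\bar\epsilon<1$, so none has width one.

Let a lost label have witness $(u^\circ,\tau^\circ)$. Validity, (A.2) and $\|u_j-u^\circ\|\le4\tau^\circ$ show that both $b_j^*$ and $\hat b_j$ have the form

$$a(u^\circ+v),\qquad a\ge c/\tau^\circ,\qquad\|v\|\le C\tau^\circ .$$

For a fresh $x$, with probability at least $1-\delta$, all of these at most $2m$ vectors $v$ satisfy $|v^\top x|\le CL\tau^\circ$. Let $C'$ be a large constant. By Lemma A.1, outside a further event of probability $CL^6\bar\epsilon$, every witness has $|u^{\circ\top}x|>C'L\tau^\circ$. Then $b_j^{*\top}x$ and $\hat b_j^\top x$ have the same sign and magnitude at least $cC'L/2$. By (2), $\psi$ approaches $\pm1$ exponentially. Hence $h_j^2(x)\le\delta/m$ for every lost label.

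For any other label, put $\Delta=\beta_j^*-\beta_j$. The last expression in (2) is the Fisher information of one label, so

$$h_j^2(x)\le C(\Delta^\top z_j)^2\int_0^1e^{-c|\beta^{s\top}z_j|}\,ds .$$

We claim that $\mathbb Eh_j^2\le C\tau_j\|\Delta\|^2$. This is immediate if $\tau_j=1$. Otherwise $z_\parallel$ has density at most $\tau_j$ and is independent of $x_\perp$. By (A.2), $\beta^s_\parallel\ge c$ and $\|\beta^s\|\le R$. Substituting $t'=\beta^s_\parallel t+\beta_\perp^{s\top}x$ gives

$$\tau_j\,\mathbb E\int(\Delta_\parallel t+\Delta_\perp^\top x)^2e^{-c|\beta^s_\parallel t+\beta_\perp^{s\top}x|}\,dt\le C\tau_j\|\Delta\|^2,$$

which proves the claim. By (A.1) and (A.3),

$$H^2(P_{\hat B},P_{B^*})\le CL^6\bar\epsilon+CD_T\le CL^6\bar\epsilon.\qquad\square$$

### A.5 Proof of Corollary 4.3

Choose $B^*$ with $H^2(P_{B^*},Q)\le\epsilon_0:=\inf_BH^2(P_B,Q)+\delta$. For fixed $x$, let $P_x,Q_x$ be the conditional mass functions, and let $h^2$ be their squared Hellinger distance. Define

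$$a=\sum_y(Q_x-4P_x)_+\le8h^2,\qquad Q'_x=\min(Q_x,4P_x)+aP_x .$$

Then $Q'_x$ is a probability mass function within total variation $a$ of $Q_x$, and $Q'_x\le5P_x$. Since $|\min(Q_x,4P_x)-P_x|\le3\sqrt{P_x}\,|\sqrt{Q_x}-\sqrt{P_x}|$,

$$\sum_y(Q'_x-P_x)^2/P_x\le36h^2+2a^2\le52h^2 .$$

Under $P_x$, the vector $\xi$ has mean zero and covariance at most $I$. Under $Q'_x$, its second moment is therefore at most $5I$, and by Cauchy–Schwarz its mean has squared norm at most $52h^2$. So $Q'$ satisfies (6) with $\nu=5$ and $52\epsilon_0$ in place of $\epsilon$.

Couple the samples from $Q$ and $Q'$ row by row. As $\epsilon_0\ge\delta$, a Chernoff bound shows that they differ in at most $16\epsilon_0n$ rows with probability at least $1-1/n$. Apply Theorem 4.2 with $\epsilon+52\epsilon_0$, followed by the triangle inequality. □

### A.6 Proof of Theorem 4.4

(i) For $\epsilon>0$, let $B_0$ and $B_1$ have first columns $(K/\epsilon)e_1$ and $(2K/\epsilon)e_1$, and all other columns zero. For a large constant $K$, their total variation distance is at most $\epsilon/8$. The region $\epsilon/K\le|x_1|\le2\epsilon/K$ shows that $H^2(P_{B_0},P_{B_1})\ge c\epsilon$. Under an optimal coupling, the adversary can turn one sample into the other with probability at least $7/8$. The triangle inequality gives risk at least $c\epsilon$.

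For the sampling term, let $\|B\|_F,\|B'\|_F\le1$. The Kullback–Leibler divergence per row is at most $\|B-B'\|_F^2/8$. By the Paley–Zygmund inequality, $\|(B-B')^\top x\|^2\ge\|B-B'\|_F^2/2$ with probability at least $1/12$. Also $\|B^\top x\|,\|B'^\top x\|\le10$ with probability at least $0.98$. Thus (A.3) gives $H^2(P_B,P_{B'})\ge c\|B-B'\|_F^2$.

Take a Varshamov–Gilbert packing of $\{0,a\}^{p\times m}$, with $a^2$ a small constant times $1/\max(n,pm)$. Fano's inequality [22, Chapter 2] gives risk at least $c\min(1,pm/n)$. For bounded $pm$, two points suffice.

(ii) Let all columns of $B^\pm$ equal $\pm\theta e_1$, with $\theta=\epsilon/2$. Put $\pi=\psi(\pm\theta x_1)$. Independently for each row, with probability $|\pi|/(1+|\pi|)$, set all its labels to $-\operatorname{sign}\pi$. Each single label is then uniform given $x$. Hence each $\hat b_j$ has the same law under both signs.

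Draw a fresh $x$ conditioned on $|x_1|\ge1$. Let $N^\pm$ count the labels with $\pm x_1\hat b_j^\top x\le0$. Then $\mathbb E_+N^++\mathbb E_-N^-\ge m$, so for one of the signs $\mathbb EN\ge m/2$.

The expected number of changed rows is at most $\theta n/2$. It exceeds the budget with probability at most $1/4$. An adversary who does nothing in that case still ensures $\mathbb EN\ge m/4$. Each counted label has $h_j^2(x)\ge c\theta^2$, and $\min(1,N\theta^2)\ge(N/m)\min(1,m\theta^2)$. Now apply (A.3). □

### A.7 Proof of Proposition 4.5

We may assume $r\le\min(p,m)$. Here $g^*=x\xi^\top$. Part (a) of Lemma A.3, for $\tau=1$ and $R=R_0$, needs only $n\ge Cp\log n$.

The event $\|x\|^2>Cp\log n$ has probability at most $n^{-10}$ and changes the relevant moments negligibly. Outside it, $\|g^*\|_F^2\le Cpm\log n$. Also $\mathbb E[\|x\|^2\xi\xi^\top]\preceq\nu pI$ and $\mathbb E[\|\xi\|^2xx^\top]\preceq4mI$. The matrix Chernoff and Bernstein inequalities [21] give, with probability at least $1-1/n$,

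$$\mathbb P_n[\operatorname{vec}(g^*)\operatorname{vec}(g^*)^\top]\preceq CI,\qquad\|\Xi\|\le\lambda,\quad\text{where }\Xi=(\mathbb P_n-\mathbb E)[x\xi^\top].$$

Repeat Step 3 with $w^0=1$, $\mathcal S=\emptyset$ and $\eta=C_*(\bar\epsilon+r\lambda^2)$. Since $\eta$ is small, (A.9) shows that no label retires. The second term of (A.11) equals $\Xi+\mathbb Eg^*-\mathbb P_n[fg^*]$, which is within $C\sqrt\eta$ of $\Xi$ in Frobenius norm. Hence $[\tilde\mu_j]=M^*+\Xi+Z$, where $M^*=[\mu_j^*]$ and $\|Z\|_F$ is bounded by the middle expression of (A.12).

The columns of $M^*$ are multiples of those of $B^*$, so $M^*$ has rank at most $r$. Soft-thresholding $S_\lambda$ is nonexpansive, and $\|S_\lambda(M^*+\Xi)-M^*\|_F\le C\sqrt r\lambda$ whenever $\|\Xi\|\le\lambda$ [17]. This adds at most $C\sqrt\eta$ to (A.12), so again $D_T\le\Lambda_*\eta$. Inequality (A.1) finishes the proof. □

### A.8 Proof of Theorem 5.1

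Lemma A.3(a,b), Lemma A.4 and (A.5) use no assumption on the law of $y$ given $x$. We may assume that $\bar\epsilon$ is small, so that no window of width one is heavy.

Consider a window that is not heavy, and put $\beta=A^{-1}u^*=u^*_\perp+\tau u^*_\parallel u$. By (3) and (7), the vector $\mu=\mathbb E[ky_jz]/\tau$ satisfies $\|\mu\|\le\sqrt{2/\pi}$ and $\mu^\top\beta\ge\gamma\sqrt{2/\pi}\,\|\beta\|$. By (A.5), $\|\hat\mu-\mu\|\le\gamma/5$. Hence

$$\|\hat\mu\|\le1,\qquad\hat\mu^\top\beta\ge\gamma\|\beta\|/2,\qquad\hat\mu_\perp^\top u^*\ge\gamma\|u^*_\perp\|/2-\tau .$$

In particular, the initial direction makes an acute angle with $u^*$.

Put $\rho_t=\tau^{(t)}/\kappa\le\sqrt2$. We show that $\|u-u^*\|\le\rho_t$ at the start of round $t$, as long as no earlier window of the label was heavy. Write $\tau=\tau^{(t)}$, and note that normalization does not increase the distance to $u^*$. If $\|u-u^*\|\le\rho_t/2$, the new distance is at most $\rho_t/2+\tau\le\rho_{t+1}$. Otherwise $\|u^*_\perp\|\ge\rho_t/(2\sqrt2)$, so $\hat\mu_\perp^\top u^*\ge\tau$ and

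$$\|u+\tau\hat\mu_\perp-u^*\|^2\le\rho_t^2-2\tau^2+\tau^2=\rho_{t+1}^2 .$$

A label that never has a heavy window thus ends within $C\delta/m$ of $u^*$. Such labels contribute at most $C\delta$ to the error in total.

For each other label, let $(u^\circ,\tau^\circ)$ be its first heavy window. There are at most $CL$ rounds, so by Lemma A.4 these windows have content at most $CL^2\bar\epsilon$. The constraints (4) force $\|\hat\mu\|\le2$ in every round, and the widths decrease geometrically. Both $u^*$ and the final direction therefore lie within $C\tau^\circ$ of $u^\circ$.

As in Step 4, outside an event of probability $\delta$, both classifiers agree with $\operatorname{sign}(u^{\circ\top}x)$ whenever $|u^{\circ\top}x|>C'L\tau^\circ$. Lemma A.1 bounds the probability of the remaining $x$ by $CL^3\bar\epsilon$. □

## B Limitations and Future Work

The covariates are Gaussian with known covariance, and the model has no intercepts. The covering argument uses centered slabs and does not handle very rare labels. Optimality is proved for squared Hellinger loss; in total variation our bound gives an outlier term of $\tilde O(\sqrt\epsilon)$, and we do not know whether $\tilde O(\epsilon)$ is attainable efficiently. The sampling term adapts to the rank only for bounded signals. Finally, the powers of $L$ and the constants are not optimized, and the algorithm has not been tested numerically.
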